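# The Price of Stable Label Transport: Sharp Trade-offs Between Feature-Label Distortion and Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-label distortion measures cross-modal transferability by the least entropy of a plan that transports source labels to target labels. This minimum is taken separately at every representation, whereas a learned plan must vary regularly with the representation. We determine how much entropy this regularity costs. With $n$ labels, the best rule whose plans are $L$-Lipschitz in the two label distributions exceeds the minimum by $\Theta(1+(\log n)/L)$ bits in the worst case, for all $n\ge2$ and $L\ge1$. With $k$ source labels and arbitrarily many target labels, the cost is $\log(k/L)+O(1)$ for $L\le k$. For $m$ label distributions over a $d$-dimensional representation space, continuity alone costs $\log\min(d,m)+O(1)$ bits. To our knowledge, these are the first trade-offs between entropy and sensitivity for minimum-entropy coupling. They also show that no continuous rule can match the best known approximation guarantees for that problem, whatever its running time.

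## 1 Introduction

When a pre-trained model is adapted to a new modality, its labels usually have no given correspondence with those of the new task. Tran et al. (2026) address this with a transport plan $\Lambda_u(z'\mid z)$ that converts the source label distribution at a representation $u$ into the target label distribution. The least conditional entropy of such a plan is their **feature-label distortion** (FLD). It is the central term in their bound on the target error, and it motivates their algorithm RECRAFT.

The plan plays two roles in that work. In the bound, an oracle chooses it afresh at each $u$. In the algorithm, it is one trained function of $u$. Such a function cannot rearrange its output drastically between nearby representations unless it is very sensitive to its input. This leads to our question:

**How much distortion must a transport plan add if it is to change little when the label distributions change little?**

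At a single $u$, computing FLD is the minimum-entropy coupling problem. It is NP-hard, but its optimal value is continuous in the marginals (Kovačević et al., 2015). A greedy algorithm comes within about $0.53$ bits of that value (Compton et al., 2023), and recent schemes come within any fixed $\varepsilon$ (Compton, 2025; Wang, 2026). These guarantees concern one input at a time and do not compare the plans returned on nearby inputs. At the other extreme, drawing the two labels independently is as stable as possible, but it can waste $\log n$ bits on $n$ labels.

We determine the trade-off between these extremes through the following contributions.

**Theoretical Analysis.** We prove that the price of $L$-Lipschitz stability is $\Theta(1+(\log n)/L)$. We also find, up to additive constants, the price for an unbounded target label set and the price of continuity for several label distributions (Section 2).

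**Algorithm Design.** We construct a two-stage rule that attains the optimal order for every $L$ and has exactly the prescribed marginals (Section 3).

**Consequences.** We show which existing approximation guarantees are compatible with stability (Section 4).

## 2 Theoretical Analysis

This section fixes the setting and states the results. Complete proofs are in the supplementary materials.

### 2.1 Problem Setting and Notations

Logarithms are in base 2. We write $x_+=\max(x,0)$, $\log_+x=(\log x)_+$, and $\|\cdot\|$ for the $\ell_1$ norm. The set of distributions on $[n]=\{1,\dots,n\}$ is $\mathcal P_n$. Implied constants are absolute.

Let $p_u=D_s^\theta(\cdot\mid u)\in\mathcal P_k$ and $q_u=D_\tau^\phi(\cdot\mid u)\in\mathcal P_n$ be the source and target feature-label conditionals of Tran et al. (2026). A plan $\Lambda$ is *valid* for $(p,q)$ if its joint law $\pi(z,z')=p(z)\Lambda(z'\mid z)$ is a coupling of $p$ and $q$. Let $H^*(p,q)$ be the least entropy of such a coupling. The chain rule gives
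$$\mathbf{FLD}(u)=\min_{\Lambda\text{ valid}}\mathbb E_{z\sim p_u}H[\Lambda(\cdot\mid z)]=H^*(p_u,q_u)-H(p_u).$$

**Definition 1 (Excess Distortion).** The excess of a coupling $\pi$ of $p$ and $q$ is
$$\mathrm{Ex}(\pi)\triangleq H(\pi)-H^*(p,q).$$
It is the amount by which the conditional entropy of the plan exceeds FLD. We define $H^*$ and $\mathrm{Ex}$ in the same way for $m$ marginals.

### 2.2 Main Result

The result relates two properties of a method for choosing plans.

**Excess.** The largest number of bits it loses against the pointwise oracle.

**Sensitivity.** The largest factor $L$ by which it amplifies a change in the label distributions.

**Theorem 2 (Informal Statement).** *For the best method of sensitivity $L$,*
$$\textbf{Excess}\ \asymp\ 1+\frac{\log(\textbf{Number of Labels})}{L}.$$

The following definition makes this precise.

**Definition 3 (Price of Stability).** A *rule* $R$ assigns a coupling $R(p,q)$ to each $(p,q)\in\mathcal P_k\times\mathcal P_n$. It is *$L$-stable* if
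$$\|R(p,q)-R(\hat p,\hat q)\|\le L\big(\|p-\hat p\|+\|q-\hat q\|\big)$$
for all inputs. The price of stability is
$$\Gamma(k,n,L)\triangleq\inf_{R\ L\text{-stable}}\ \sup_{p,q}\ \mathrm{Ex}\big(R(p,q)\big).$$

No rule is $L$-stable for $L<1$. The independent rule $p\otimes q$ is $1$-stable and has excess at most $\log\min(k,n)$.

**Theorem 4 (Formal Statement).** *There is an absolute constant $c_0$ such that, for all $n\ge2$ and $L\ge1$,*
$$\frac1{48}\Big(1+\frac{\log n}{L}\Big)\ \le\ \Gamma(n,n,L)\ \le\ c_0\Big(1+\frac{\log n}{L}\Big).$$
*Moreover, every continuous rule has excess at least $2/3$ on some input.*

The proof is in Appendix B. In particular, sensitivity of order $\log n$ is necessary and sufficient for bounded excess.

The lower bound has a simple mechanism. A low-entropy plan must pair labels whose probabilities are of similar size. When the source and target probability scales interlace, moving a little target mass from the coarsest scale to the finest changes the correct partner of every source label. This already happens within a single task, even if the plans are tailored to it and the excess is averaged over $u$.

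**Corollary 5 (Plans over a Representation Space).** *Let both label sets be $[n]$, and let $L\ge1$.*

*(i) Suppose $\|p_u-p_v\|+\|q_u-q_v\|\le\kappa\,\delta(u,v)$ for a metric $\delta$. Then there are valid plans whose joint laws $\pi_u$ are $L\kappa$-Lipschitz in $u$ and satisfy $\mathrm{Ex}(\pi_u)=O(1+(\log n)/L)$ for every $u$.*

*(ii) There is such a task, with $u$ uniform on $[0,1]$ and $p_u$ constant, in which every $L\kappa$-Lipschitz family of couplings satisfies*
$$\mathbb E_u\,\mathrm{Ex}(\pi_u)\ge\frac16\Big\lfloor\frac{\log n-1}{2\lceil4L\rceil}\Big\rfloor .$$

A source task often has far fewer labels than the target task. One might hope to replace $n$ in Theorem 4 by the smaller label count. The next result shows that this fails.

**Theorem 6 (Unbounded Target Label Set).** *For all $k\ge2$ and $L\ge1$,*
$$\log_+(k/L)\ \le\ \sup_n\Gamma(k,n,L)\ \le\ \log_+(k/L)+O(1).$$
*The lower bound is witnessed by pairs whose FLD is zero.*

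Bounded excess now requires sensitivity of order $k$ rather than $\log k$. The proof is in Appendix C.

Finally, suppose one source serves several target tasks, so that $m$ label distributions are coupled at each $u$. Here an obstruction appears even with no limit on the Lipschitz constant.

**Definition 7 (Price of Continuity).** Let
$$\Gamma_{\rm cont}(d,m,n)\triangleq\sup\ \inf\ \max_{u\in[0,1]^d}\mathrm{Ex}(\pi_u).$$
The supremum is over continuous maps $u\mapsto(p_u^{(1)},\dots,p_u^{(m)})\in\mathcal P_n^m$. The infimum is over continuous families $\pi_u$ of couplings of these marginals.

**Theorem 8 (Several Label Distributions).** *For all $d\ge1$ and $m,n\ge2$,*
$$\log\big(\min(d,m)+1\big)-2\ \le\ \Gamma_{\rm cont}(d,m,n)\ \le\ \log\min(d+1,\,6em).$$

The proof is in Appendix D. The lower bound is topological and needs only binary labels.

## 3 Algorithm Design

This section describes the rule that attains the upper bound in Theorem 4. Sorting labels by probability would give low entropy, but a small perturbation can displace a whole sorted list. We therefore sort only a few *classes* of labels, and we use hashing to match labels within classes.

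Fix a power of two $B=2^b$ and put $\Delta=\lceil(\log n)/B\rceil$. Stage 1 encodes each label by a class and a uniform bit string (Section 3.1). Stage 2 couples the two encodings (Section 3.2). The random variables below serve to describe a joint law, which is a deterministic function of $(p,q)$.

### 3.1 Encoding Each Label Distribution

**A. Levels.** Draw $Z\sim p$ and an independent $V$ uniform on $(0,1]$. The level of $Z$ is
$$J=\min\Big\{B,\ 1+\Big\lfloor\frac1\Delta\log\frac1{Vp(Z)}\Big\rfloor\Big\}.\tag{1}$$
The factor $V$ prevents a label from jumping between levels when $p$ changes. Let $\mu_j=\Pr(J=j)$, and let $f_j$ be the law of $Z$ given $J=j$, chosen arbitrarily if $\mu_j=0$.

**B. Uniform strings.** The next lemma converts a label into an exactly uniform string.

**Lemma 9 (Stable Uniformization).** *Let $n,K\le2^{B\Delta}$, with $K$ a power of two. There is a $26B$-Lipschitz map $F_K$ that assigns to each $f\in\mathcal P_n$ a coupling of $Z\sim f$ with a uniform string $W\in\{0,1\}^{\log K}$, such that*
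$$H(Z\mid W)\le\mathbb E\log_+\frac1{Kf(Z)}+O(\Delta).$$

The construction uses $B$ rounds of hashing to pack the mass into a table with spare capacity. It then diffuses the load on an expander and ends with one exact averaging step. Most mass stops moving early, so the entropy cost does not grow with the number of rounds.

**C. Classes.** Put $b_j=\min(j\Delta,b)$ and $a_j=j\Delta-b_j$. With a fresh $V'$ uniform on $(0,1]$, let
$$I=\big\lceil\log(2^{b_J}V'\mu_J)\big\rceil_+\in\{0,\dots,b_J\}.\tag{2}$$
Given $(J,I)=(j,i)$, the label still has law $f_j$. Use $F_K(f_j)$ with $K=2^{i+a_j}$ to draw a string from $Z$. Call its first $i$ bits $\sigma$ and its remaining $a_j$ bits $W$. The class is $C=(J,I,\sigma)$.

Given $C$, the string $W$ is uniform. Heavier levels are split into more classes, and at most $5B$ classes have positive probability.

### 3.2 Coupling the Encodings

Encode $p$ as $(Z,C,W)$ and $q$ as $(Z',C',W')$. Order the classes lexicographically, with the level first. The *quantile coupling* of distributions on ordered sets applies their inverse distribution functions to one uniform variable. Our rule outputs the law of $(Z,Z')$ generated as follows.

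1. Draw $(C,C')$ from the quantile coupling of the two class distributions.
2. Let $W$ and $W'$ be the prefixes of lengths $a_J$ and $a_{J'}$ of one fresh uniform string.
3. Draw $Z$ given $(C,W)$ and, independently, $Z'$ given $(C',W')$, using the conditional laws from Stage 1.

**Proposition 10.** *This rule outputs a coupling of $p$ and $q$, is $146B$-stable, and has excess $O(\Delta)$.*

Each stage can amplify a perturbation by $O(B)$. The two amplifications add rather than multiply, because Step 1 sees only the class distributions, which are $1$-Lipschitz in $p$ and $q$.

It suffices to take $B\le\log n$. All state spaces then have size polynomial in $n$, so the rule takes polynomially many arithmetic operations once its hash tables are fixed.

## 4 Systematic Analysis of Existing Methods

Our lower bounds apply to every method with a given approximation guarantee. The table collects the consequences of Theorem 4.

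| Method | Worst-case excess (bits) | Dependence on the marginals |
|---|---|---|
| Independent labels | $\log n$ | $1$-stable |
| Cicalese et al. (2019) | at most $1$ | sensitivity $\Omega(\log n)$, if finite |
| Greedy (Compton et al., 2023) | at most $(\log e)/e\approx0.53$ | necessarily discontinuous |
| Compton (2025); Wang (2026) | at most $\varepsilon<2/3$ | necessarily discontinuous |
| Section 3 | $O(1+(\log n)/L)$ | $L$-stable, optimal order |

The pseudo-labels in RECRAFT are drawn independently of the target label given $u$, so they correspond to the first row. Theorem 4 shows that no rule of bounded sensitivity improves on the order of their worst-case excess.

For $m$ marginals, Cicalese et al. (2019) obtained excess $\lceil\log m\rceil$. Li (2021) reduced this to $2$, Compton et al. (2023) to about $1.22$, and Wang (2026) to any fixed $\varepsilon$. Theorem 8 with $d=m$ shows that every continuous rule has excess at least $\log(m+1)-2$. Removing the $\log m$ term therefore requires giving up continuity.

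## 5 Related Works

### 5.1 Minimum-Entropy Coupling

Kovačević et al. (2015) study the complexity of the problem and the continuity of information measures over couplings. The greedy algorithm is due to Kocaoglu et al. (2017). Li et al. (2026) use a conditional variant to learn from unpaired data. We borrow two ideas from this literature. Our comparison with $H^*$ in Lemma 13(c) is a form of the profile bound of Compton et al. (2023). The two-bit coupling in Appendix D is a case of the geometric splitting of Li (2021).

### 5.2 Stable Transport and Assignment

Stability in the marginals is well studied for regularized optimal transport (Eckstein and Nutz, 2022). That problem rewards entropy and is convex, whereas ours minimizes a concave function. Kumabe and Yoshida (2023) study trade-offs between approximation and Lipschitz continuity for graph problems.

The closest earlier work is that of Berger et al. (2022) on memoryless assignment of $k$ workers to $n$ tasks. In our terms, their source is uniform, their target probabilities are multiples of $1/k$, and their plans are deterministic. They achieve sensitivity $O(\log k\log(kn))$. They also use Ramsey's theorem to show that sensitivity $k$ is necessary for very large $n$, which gives a lower bound of $\Omega(\log^*n)$ in terms of $n$.

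Our hashing step is a fractional version of their multi-round scheme, with a disperser property in the sense of Sipser (1988). The lower bound of Theorem 6 extends their Ramsey argument from zero excess to the whole trade-off. Our diffusion step is the load-balancing process of Cybenko (1989), read as a coupling. Theorem 4 covers arbitrary marginals and has matching bounds. Since it allows randomized plans, it does not determine their integral switching cost.

## 6 Limitations and Future Works

Our results concern the distortion of plans. They are not lower bounds on test error, since different plans can induce the same predictor. The constants are not optimized, and the term $(\log n)/L$ matters mainly for very large label sets, such as sequences or dense outputs. Stability is measured on joint laws, so each row of a plan is weighted by its source probability. We have not determined $\Gamma(k,n,L)$ in all regimes between Theorems 4 and 6, or the Lipschitz trade-off for more than two marginals.

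## 7 Conclusion

Regular transport plans cannot in general attain the pointwise minimum that defines feature-label distortion. With $n$ labels and sensitivity $L$, the unavoidable loss has order $1+(\log n)/L$, and a rule built from levels, hashing and diffusion attains it. An unbounded target label set raises the loss to $\log_+(k/L)+O(1)$. With many label distributions, continuity alone has a logarithmic cost.

# Supplementary Materials

## A Technical Background

A hat marks an object built from a perturbed input.

**Lemma 11 (Elementary Facts).**

*(a) If $Z\sim p$ and $V$ is independent and uniform on $(0,1]$, then the law of any fixed function of $(Z,Vp(Z))$ is $1$-Lipschitz in $p$.*

*(b) For distributions $f,\hat f$ and numbers $a,\hat a\ge0$, we have $a\|f-\hat f\|\le2\|af-\hat a\hat f\|$.*

*(c) If two finite Markov chains have laws $\alpha_t$ and $\hat\alpha_t$ for their consecutive pairs, their joint laws differ by at most $2\sum_t\|\alpha_t-\hat\alpha_t\|$.*

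*(d) The* transfer *$(x,y)\mapsto((x-y)_+,(y-x)_+)$, which subtracts $\min(x,y)$ from both coordinates, is $1$-Lipschitz in $\ell_1$.*

*(e) Let $X\sim f$, and let $g$ be positive on $\operatorname{supp}f$ with $\sum_{x\in\operatorname{supp}f}g(x)\le G$. Then*
$$\mathbb E\log\frac{g(X)}{f(X)}\le\log G,\qquad\mathbb E\log_+\frac{g(X)}{f(X)}\le\log(1+G).$$

*Proof.* (a) The pair has density $\mathbf 1\{0<t\le p(z)\}$. Two such densities are at $L^1$ distance $\|p-\hat p\|$.

(b) We have $a\|f-\hat f\|\le\|af-\hat a\hat f\|+|a-\hat a|$, and $|a-\hat a|\le\|af-\hat a\hat f\|$.

(c) Appending step $t$ increases the distance by at most the distance between the two transition kernels, averaged over the current state of one chain. By (b), this is at most $2\|\alpha_t-\hat\alpha_t\|$. Kernels at states of probability zero may be chosen arbitrarily.

(d) The two outputs are at distance $|(x-y)-(\hat x-\hat y)|$.

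(e) Apply Jensen's inequality, using $\log_+x\le\log(1+x)$ for the second bound. ∎

**Lemma 12 (Quantile Coupling).** *Let $(C_1,\dots,C_m)$ have the quantile coupling $Q(\gamma_1,\dots,\gamma_m)$ of distributions on finite ordered sets.*

*(a) If functions $\ell_i$ satisfy $\sum_{c\in\operatorname{supp}\gamma_i}2^{-\ell_i(c)}\le G$ for each $i$, then*
$$H(Q)\le\mathbb E\max_i\ell_i(C_i)+\log(mG).$$

*(b) The map $Q$ is continuous. If $m=2$ and each of $\gamma_1,\hat\gamma_1$ has at most $S$ positive entries, then*
$$\|Q(\gamma_1,\gamma_2)-Q(\hat\gamma_1,\hat\gamma_2)\|\le4S\big(\|\gamma_1-\hat\gamma_1\|+\|\gamma_2-\hat\gamma_2\|\big).$$

*Proof.* (a) Each $\gamma_i$ partitions $(0,1]$ into half-open intervals. The atoms $(c_1,\dots,c_m)$ of $Q$ are the cells of the common refinement. A cell shares its right endpoint with the interval of some $c_i$, and the pair $(i,c_i)$ then determines the cell. Hence the sum of $2^{-\max_i\ell_i(c_i)}$ over atoms is at most $mG$. Apply Lemma 11(e).

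(b) First change $\gamma_1$ alone, keeping the uniform variable $U$ fixed. Let $\Phi,\hat\Phi$ be the two distribution functions. If $C_1=c<\hat C_1$, then $c\in\operatorname{supp}\gamma_1$ and $\hat\Phi(c)<U\le\Phi(c)$. The opposite case is symmetric. Since $|\Phi-\hat\Phi|\le\|\gamma_1-\hat\gamma_1\|/2$, we get $\Pr(C_1\ne\hat C_1)\le S\|\gamma_1-\hat\gamma_1\|$. So $Q$ changes by at most $2S\|\gamma_1-\hat\gamma_1\|$. Applied to each marginal in turn, this argument also proves continuity for every $m$.

Now change $\gamma_2$ alone. Let $\tau_t(\gamma_2)$ be the leftmost part of $\gamma_2$ of total mass $t$. The remainder $\gamma_2-\tau_t(\gamma_2)$ arises from successive transfers between the entries of $\gamma_2$ and one extra coordinate initially equal to $t$. By Lemma 11(d), the remainder is $1$-Lipschitz, so $\tau_t$ is $2$-Lipschitz. Each of the at most $S$ nonzero rows of $Q$ equals $\tau_t(\gamma_2)-\tau_{t'}(\gamma_2)$, with $t,t'$ determined by the first marginal. So $Q$ changes by at most $4S\|\gamma_2-\hat\gamma_2\|$. ∎

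**Lemma 13 (Levels).** *Let $B,\Delta\ge1$ be integers with $n\le2^{B\Delta}$. For $p\in\mathcal P_n$, let $\tilde p$ be the law of $(Z,J)$ in Eq. (1).*

*(a) The map $p\mapsto\tilde p$ is $1$-Lipschitz.*

*(b) $\sum_{(z,j)\in\operatorname{supp}\tilde p}2^{-j\Delta}\le3$.*

*(c) Form levels $J_1,\dots,J_m$ for $p^{(1)},\dots,p^{(m)}$, with the same $\Delta$ and possibly different $B$. Under their quantile coupling,*
$$\Delta\,\mathbb E\max_iJ_i\le H^*(p^{(1)},\dots,p^{(m)})+\Delta+\log e.$$

*Proof.* Part (a) follows from Lemma 11(a).

(b) If $\tilde p(z,j)>0$ and $j<B$, then $2^{-j\Delta}<p(z)$. For fixed $z$, these terms sum to at most $2p(z)$. Level $B$ contributes at most $n2^{-B\Delta}\le1$.

(c) Under the quantile coupling, $\Pr(\max_iJ_i\ge j)=\max_i\Pr(J_i\ge j)$, which is the smallest possible value. It therefore suffices to prove the bound for one coupling of the levels. Draw $(Z_1,\dots,Z_m)$ from a minimum-entropy coupling $\pi$, and use the same $V$ for every $i$. Since $p^{(i)}(Z_i)\ge\pi(Z_1,\dots,Z_m)$,
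$$\Delta\max_iJ_i\le\Delta+\log\frac1{\pi(Z_1,\dots,Z_m)}+\log\frac1V.$$
Take expectations, using $\mathbb E\log(1/V)=\log e$. ∎

**Lemma 14 (Sorted Rule).** *For $m$ marginals on label sets of sizes $n_i\ge2$, there is a continuous rule with excess at most $\log(6em)$. For $m=2$, it is $24n_1$-stable.*

*Proof.* Use $\Delta=1$ and $B=\lceil\log n_i\rceil$ for marginal $i$. Order the pairs $(z,j)$ with the level first, take the quantile coupling of the laws $\tilde p^{(i)}$, and discard the levels. By Lemmas 12(a) and 13(b,c), the entropy is at most
$$\mathbb E\max_iJ_i+\log(3m)\le H^*+\log(6em).$$
For the first marginal, each term in Lemma 13(b) exceeds $1/(2n_1)$. Hence $\tilde p^{(1)}$ has at most $6n_1$ positive entries. Lemmas 12(b) and 13(a) give the remaining claims. ∎

## B Proof of Theorem 4

### B.1 Lower Bound

**Lemma 15 (Interlacing Scales).** *Let $r,s\ge1$ be integers with $2^{2rs+1}\le n$. There are $p,q^-,q^+\in\mathcal P_n$ with $\|q^+-q^-\|=2/r$ such that all couplings $\pi^\pm$ of $p$ with $q^\pm$ satisfy*
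$$\mathrm{Ex}(\pi^-)+\mathrm{Ex}(\pi^+)\ge s\Big(1-\tfrac12\|\pi^+-\pi^-\|\Big).\tag{3}$$

*Proof.* Take disjoint source blocks $S_1,\dots,S_r$ with $|S_j|=2^{(2j-1)s}$, and disjoint target blocks $T_0,\dots,T_r$ with $|T_i|=2^{2is}$. Each family fits in $[n]$. Each of our three distributions spreads mass $1/r$ uniformly on each of $r$ blocks:

- $p$ uses $S_1,\dots,S_r$;
- $q^-$ uses $T_0,\dots,T_{r-1}$;
- $q^+$ uses $T_1,\dots,T_r$.

Mapping $S_j$ evenly onto $T_{j-1}$ shows that $H^*(p,q^-)=H(p)$. Mapping $T_j$ evenly onto $S_j$ shows that $H^*(p,q^+)=H(q^+)$. Therefore
$$\mathrm{Ex}(\pi^-)=\mathbb E_{\pi^-}\log\frac{p(Z)}{\pi^-(Z,Z')},\qquad\mathrm{Ex}(\pi^+)=\mathbb E_{\pi^+}\log\frac{q^+(Z')}{\pi^+(Z,Z')},$$
and both integrands are nonnegative.

Let $E=\bigcup_{i\ge j}S_j\times T_i$. On $E$ we have $\pi^-(z,z')\le q^-(z')\le2^{-s}p(z)$, so $\mathrm{Ex}(\pi^-)\ge s\,\pi^-(E)$. On the support of $\pi^+$ outside $E$ we have $\pi^+(z,z')\le p(z)\le2^{-s}q^+(z')$, so $\mathrm{Ex}(\pi^+)\ge s(1-\pi^+(E))$. Add these bounds and use $\pi^+(E)-\pi^-(E)\le\|\pi^+-\pi^-\|/2$. ∎

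**1. The term $(\log n)/L$.** Take $r=\lceil2L\rceil\le3L$ and $s=\lfloor(\log n-1)/(2r)\rfloor$. If $s\ge1$, an $L$-stable rule has $\|\pi^+-\pi^-\|\le1$, so by Eq. (3) one of the two excesses is at least $s/4$. Thus, also trivially when $s=0$,
$$\Gamma(n,n,L)\ge\frac s4\ge\frac{\log n}{24L}-\frac7{24}.\tag{4}$$

**2. The constant term.** Restrict a continuous rule to two labels and follow this path of inputs. First take $p=q=(a,1-a)$, with $a$ decreasing from $2/3$ to $1/2$. Then take $p=(a,1-a)$ and $q=(1-a,a)$, with $a$ increasing to $2/3$. Along the path, $H^*=h(a)$, where $h$ is the binary entropy.

The covariance $\pi(1,1)-p(1)q(1)$ varies continuously. If it vanishes somewhere, the labels are independent there, and the excess is $h(a)\ge h(1/3)>2/3$.

Suppose it is always positive. At the final point we then have $\pi(1,1)\in[2/9,1/3]$. The entropy is concave in $\pi(1,1)$ and equals $2h(1/3)$ and $\log3$ at the two ends of this interval. The excess is therefore at least $\log3-h(1/3)=2/3$. If the covariance is always negative, the same argument applies at the initial point after swapping the target labels.

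Hence every continuous rule has excess at least $2/3$ somewhere. Averaging this bound with Eq. (4) gives the lower bound of Theorem 4.

### B.2 Proof of Lemma 9

Put $A=2^{4\Delta}\ge16$ and $N=AK$. Then $nK\le A^{B/2}$ and $\log N\le(B+4)\Delta$. We build a Markov chain $X,Y_0,\dots,Y_{B+1}$ in which $X$ determines $Z$ and $Y_{B+1}$ is uniform on $[N]$.

**1. Splitting large atoms.** Let $X=(Z,\lceil KVf(Z)\rceil)\in[n]\times[K]$, with $V$ independent and uniform on $(0,1]$. Call the elements of $[n]\times[K]$ *items*, and let $\xi$ be the law of $X$. Then $\xi(x)\le1/K$, and $\xi$ is $1$-Lipschitz in $f$ by Lemma 11(a). Also,
$$H(X)\le H(Z)+\mathbb E\log\lceil Kf(Z)\rceil\le\log K+\mathbb E\log_+\frac1{Kf(Z)}+1.\tag{5}$$

**2. Choosing hash tables.** There are maps $h_1,\dots,h_B$ from items to the *bins* $[N]$ with the following property:

> For every set of $K$ bins, fewer than $4K/B$ items have all their $B$ images in that set.

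Indeed, choose all images independently and uniformly, and put $s=\lceil4K/B\rceil$. The property fails with probability at most
$$\binom NK(nK)^sA^{-Bs}\le(eA)^KA^{-Bs/2}\le(e/A)^K<1.$$
Fix such maps. They do not depend on $f$.

**3. Packing.** Give item $x$ the remaining mass $\mathrm{rem}(x)=\xi(x)$, and give bin $y$ the capacity $\mathrm{cap}(y)=1/K$. In round $t=1,\dots,B$, visit the items in a fixed order. For each item $x$, apply a transfer to $(\mathrm{rem}(x),\mathrm{cap}(h_t(x)))$ and send the subtracted mass from $x$ to bin $h_t(x)$. After the last round, spread the leftover of each item uniformly over $[N]$. This defines the joint law of $(X,Y_0)$.

Let $\rho$ be the total leftover. At most $K$ bins become full, because the total mass is $1$. An item with positive leftover has all its bins full. By the hashing property, $\rho\le(4K/B)(1/K)=4/B$.

Let $w(x)$ count the positive transfers from $x$ that do not exhaust $x$. Each of them fills a bin, so $\sum_xw(x)\le K$. Let $D$ record the round in which the mass was sent, with one extra value for leftover. Given $X=x$, the variable $D$ takes at most $w(x)+1$ values. Hence
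$$H(D\mid X)\le\sum_x\xi(x)\log(1+w(x))\le\frac1K\sum_xw(x)\le1.$$
Except for leftover mass, $(X,D)$ determines $Y_0$. Therefore
$$H(Y_0\mid X)\le1+\rho\log N\le1+20\Delta.\tag{6}$$

By Lemma 11(d), the state $(\mathrm{rem},\mathrm{cap})$ is $1$-Lipschitz in $\xi$ at all times. The vector of masses sent in a round is the decrease of $\mathrm{rem}$ in that round, so it is $2$-Lipschitz. The law of $(X,Y_0)$ is thus $(2B+1)$-Lipschitz. The law of $Y_0$ alone is
$$\nu_0(y)=\frac1K-\mathrm{cap}(y)+\frac\rho N,$$
evaluated at the final state. It is $1$-Lipschitz and satisfies $\nu_0(y)\le2A/N$.

**4. Diffusion.** We use the Margulis–Gabber–Galil expanders (Hoory et al., 2006, Theorem 8.2): for every $r$, there is an $8$-regular multigraph on $r^2$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$.

If $N$ is a square, take the random-walk matrix of this graph on $N$ vertices. Otherwise $N/2$ is a square, and we tensor the matrix for $N/2$ with the $2\times2$ averaging matrix. Let $P$ be the $24\Delta$-th power of the result. It is symmetric and stochastic, with $2^{O(\Delta)}$ nonzero entries per row. Since $(5\sqrt2/8)^6<1/2$, its $\ell_2$ operator norm on vectors of sum zero is at most $1/A$.

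Let $\nu_t=P^t\nu_0$ for $t\le B$, and let $\bar\nu$ be uniform on $[N]$. For $t\ge1$,
$$\|\nu_t-\bar\nu\|\le\sqrt N\,A^{-t}\|\nu_0\|_2\le A^{-t}\sqrt{2A}\le2^{1-t}.$$
The bound $\|\nu_t-\bar\nu\|\le2^{1-t}$ is trivial for $t=0$.

Put $P_t=P$ for $t<B$, and let $P_B$ have all entries $1/N$. For $t=0,\dots,B$, define the law of $(Y_t,Y_{t+1})$ off the diagonal by
$$\alpha_t(y,y')=P_t(y,y')\big(\nu_t(y)-\nu_t(y')\big)_+ .$$
These entries sum to at most $\nu_t(y)$ in row $y$. Put the rest of $\nu_t(y)$ on the diagonal. By symmetry of $P_t$, the second marginal at $y'$ is
$$\nu_t(y')+\sum_yP_t(y,y')\big(\nu_t(y)-\nu_t(y')\big)=(P_t\nu_t)(y').$$
The pair laws are therefore consistent, and $Y_{B+1}$ is exactly uniform.

The probability of moving in step $t$ is
$$\varepsilon_t=\tfrac12\sum_{y,y'}P_t(y,y')\,|\nu_t(y)-\nu_t(y')|\le\|\nu_t-\bar\nu\|\le2^{1-t}.$$
Using $h(\varepsilon)=O(\sqrt\varepsilon)$ and $\log N\le(B+4)\Delta$, we obtain
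$$H(Y_{B+1}\mid Y_0)\le\sum_{t=0}^Bh(\varepsilon_t)+O(\Delta)\sum_{t=0}^{B-1}\varepsilon_t+\varepsilon_B\log N=O(\Delta).\tag{7}$$

Each $\nu_t$ is $1$-Lipschitz in $f$. The off-diagonal part of $\alpha_t$ is $2$-Lipschitz in $\nu_t$, and the diagonal part is $3$-Lipschitz. So $\alpha_t$ is $5$-Lipschitz in $f$.

**5. Conclusion.** Identify $[N]$ with $\{0,1\}^{\log N}$, and let $W$ be the first $\log K$ bits of $Y_{B+1}$. By Lemma 11(c), the law of $(Z,W)$ has Lipschitz constant at most $2(2B+1+5(B+1))\le26B$. Finally,
$$H(Z\mid W)=H(Z,W)-\log K\le H(X)+H(Y_0\mid X)+H(Y_{B+1}\mid Y_0)-\log K.$$
Eqs. (5)–(7) give the claim. ∎

### B.3 Proof of Proposition 10 and the Upper Bound

Lemma 9 applies in Stage 1 because $i+a_j\le j\Delta\le B\Delta$. Write $\mu_{ji}=\Pr(J=j,I=i)$. The class distribution is $\gamma(j,i,\sigma)=2^{-i}\mu_{ji}$.

**1. Counting classes.** If $\mu_{ji}>0$ and $i\ge1$, then Eq. (2) gives $2^{i-1}<2^{b_j}\mu_j$. Level $j$ therefore has at most $1+4\cdot2^{b_j}\mu_j$ classes of positive probability. Since $2^{b_j}\le B$ and $2^{-b_j}\le2^{-j}+1/B$,
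$$|\operatorname{supp}\gamma|\le5B,\qquad\sum_{(j,i,\sigma)\in\operatorname{supp}\gamma}2^{-b_j}\le6.\tag{8}$$

**2. Recovering the label.** Lemma 9, applied given $(J,I)$, yields
$$H(Z\mid C,W)\le\mathbb E\log_+\frac1{2^{I+a_J}f_J(Z)}+O(\Delta).$$
Since $\tilde p(z,j)=\mu_jf_j(z)$, Eq. (2) gives
$$\frac1{2^{I+a_J}f_J(Z)}=\frac{2^{-J\Delta}}{\tilde p(Z,J)}\cdot2^{b_J-I}\mu_J\le\frac{2^{-J\Delta}}{\tilde p(Z,J)}\cdot\frac1{V'}.$$
The expected $\log_+$ of the first factor is at most $2$, by Lemmas 11(e) and 13(b). That of the second is $\log e$. Hence
$$H(Z\mid C,W)=O(\Delta).\tag{9}$$

**3. Bounding the excess.** In Stage 2, each of $(C,W)$ and $(C',W')$ has its Stage 1 law. Thus $Z\sim p$ and $Z'\sim q$, and Eq. (9) holds on both sides. By Lemma 12(a) and Eq. (8),
$$H(C,C')\le\mathbb E\max(b_J,b_{J'})+\log12.$$
By construction, $H(W,W'\mid C,C')=\mathbb E\max(a_J,a_{J'})$. Both $a_j$ and $b_j$ are nondecreasing in $j$, and their sum is $j\Delta$. Consequently,
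$$\begin{aligned}H(Z,Z')&\le H(C,W,C',W')+H(Z\mid C,W)+H(Z'\mid C',W')\\&\le\Delta\,\mathbb E\max(J,J')+O(\Delta).\end{aligned}$$
Classes are ordered with the level first, so $(J,J')$ is itself quantile coupled. Lemma 13(c) now gives $H(Z,Z')\le H^*(p,q)+O(\Delta)$.

**4. Bounding the sensitivity.** Two applications of Lemma 11(a) give
$$\|\gamma-\hat\gamma\|=\sum_{j,i}|\mu_{ji}-\hat\mu_{ji}|\le\|\mu-\hat\mu\|\le\|p-\hat p\|.$$
The law of $(Z,C,W)$ consists of the blocks $\mu_{ji}F_{2^{i+a_j}}(f_j)$. By Lemmas 9, 11(b) and 13(a), it changes by at most
$$\sum_{j,i}|\mu_{ji}-\hat\mu_{ji}|+26B\sum_j\mu_j\|f_j-\hat f_j\|\le(1+52B)\|p-\hat p\|.$$
The same holds on the target side.

The law of $(C,W,C',W')$ is the image of the quantile coupling of the classes under a fixed channel. By Lemma 12(b) and Eq. (8), it is $20B$-Lipschitz in $(p,q)$. Apply Lemma 11(c) to the chain $Z,\ (C,W),\ (C',W'),\ Z'$. The sensitivity is at most $2(1+72B)\le146B$, which proves Proposition 10.

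**5. Choosing $B$.** If $L\ge146$, take the largest power of two $B\le L/146$. Then $\Delta\le1+292(\log n)/L$. If $L<146$, the independent rule has excess at most $\log n\le146(\log n)/L$. This completes the proof of Theorem 4. ∎

### B.4 Proof of Corollary 5

For (i), put $\pi_u=R(p_u,q_u)$, where $R$ is the rule just constructed.

For (ii), take $r=\lceil4L\rceil$ and $s=\lfloor(\log n-1)/(2r)\rfloor$. We may assume $s\ge1$. With the distributions of Lemma 15, let $p_u=p$. Let $q_u=q^-$ on $[0,1/3]$ and $q_u=q^+$ on $[2/3,1]$, with linear interpolation in between. Then $\kappa=6/r$.

For $u\le1/3$, an $L\kappa$-Lipschitz family has $\|\pi_u-\pi_{u+2/3}\|\le4L/r\le1$. Eq. (3) gives $\mathrm{Ex}(\pi_u)+\mathrm{Ex}(\pi_{u+2/3})\ge s/2$. Integrating over $u\in[0,1/3]$ gives $\mathbb E_u\mathrm{Ex}(\pi_u)\ge s/6$. ∎

## C Proof of Theorem 6

**1. Upper bound.** If $L<98$, the independent rule has excess at most $\log k\le\log(k/L)+\log98$.

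Otherwise, put $r=\min(k,\lfloor L/49\rfloor)\ge2$. Fix a partition of $[k]$ into $r$ groups of size at most $\lceil k/r\rceil$, and let $\bar Z$ be the group of $Z\sim p$. Couple $\bar Z$ with $Z'$ by Lemma 14. Then draw $Z$ from $p$ conditioned on its group. By Lemma 11(c), the sensitivity is at most $2(1+24r)\le49r\le L$. Merging labels cannot increase $H^*$, so
$$H(Z,Z')\le H(\bar Z,Z')+\log\lceil k/r\rceil\le H^*(p,q)+\log(12e)+\log\lceil k/r\rceil.$$
The excess is thus at most $\log_+(k/L)+O(1)$.

**2. Lower bound.** Fix $\eta>0$. Partition the set of $k\times k$ probability matrices into finitely many cells of $\ell_1$ diameter at most $\eta$.

Let $R$ be $L$-stable and let $p$ be uniform on $[k]$. For $T=\{x_1<\dots<x_k\}\subseteq[n]$, let $q_T$ be uniform on $T$. The pair $(p,q_T)$ has FLD zero. Color $T$ by the cell containing the matrix
$$M^T(z,i)=R(p,q_T)(z,x_i).$$
By Ramsey's theorem, if $n$ is large enough in terms of $k$ and $\eta$, there are $x_1<\dots<x_{k+1}$ all of whose $k$-subsets have the same color. Take $T=\{x_1,\dots,x_k\}$ and $T'=\{x_2,\dots,x_{k+1}\}$. Writing $M_i$ for column $i$ of a matrix $M$, stability gives
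$$\frac2k+\sum_{i=2}^k\|M^T_i-M^{T'}_{i-1}\|=\|R(p,q_T)-R(p,q_{T'})\|\le\frac{2L}k.$$

Under $R(p,q_T)$, the law of $Z$ given $Z'=x_i$ is $f_i=kM_i^T$. Since $\|M^T-M^{T'}\|\le\eta$,
$$\sum_{i=2}^k\|f_i-f_{i-1}\|\le2(L-1)+k\eta.$$
Let $g(z)=\max_if_i(z)$. Then $g\le f_1+\sum_{i\ge2}(f_i-f_{i-1})_+$, so $\sum_zg(z)\le L+k\eta/2$. By Lemma 11(e), the mutual information satisfies
$$I(Z;Z')\le\mathbb E\log\frac{g(Z)}{p(Z)}\le\log(L+k\eta/2).$$
The excess equals $H(Z'\mid Z)=\log k-I(Z;Z')$. Letting $\eta\to0$ completes the proof. ∎

## D Proof of Theorem 8

**1. Lower bound.** We use Lebesgue's covering theorem (Hurewicz and Wallman, 1941, Chapter IV): if finitely many closed sets cover $[0,1]^r$ and none meets two opposite faces, then some point lies in at least $r+1$ of them.

Put $r=\min(d,m)$. Let $p_u^{(i)}$ be Bernoulli with mean $u_i$ for $i\le r$, and let the other marginals be fixed point masses. Restrict attention to $u\in[0,1]^r\times\{0\}^{d-r}$. A continuous family of couplings is then a continuous family of distributions $\pi_u$ on $\{0,1\}^r$.

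For $v\in\{0,1\}^r$, define
$$E_v=\{u:\pi_u(v)=\max_w\pi_u(w)\}.$$
These sets are closed and cover the cube. On the face $u_i=1-v_i$ we have $\pi_u(v)=0$, so $E_v$ misses that face. By the covering theorem, there is a point $u$ at which $r+1$ atoms tie for the largest probability. Every atom of $\pi_u$ is then at most $1/(r+1)$, so $H(\pi_u)\ge\log(r+1)$.

On the other hand, $H^*\le2$ at every $u$. To see this, draw $G\ge1$ with $\Pr(G=t)=2^{-t}$, and let $Z_i$ be the $G$-th binary digit of $u_i$, writing $1=0.111\ldots$ in binary. This is a coupling, and its entropy is at most $H(G)=2$.

**2. Upper bound.** Lemma 14 gives the bound $\log(6em)$. It remains to prove the bound $\log(d+1)$.

Let $\pi$ be a coupling of $\mathbf p=(p^{(1)},\dots,p^{(m)})$. We adjust it to new marginals $\hat{\mathbf p}$ by passing each coordinate independently through the channel of the maximal coupling
$$\operatorname{diag}(\min(p,\hat p))+\frac{(p-\hat p)_+\otimes(\hat p-p)_+}{\|p-\hat p\|/2}.$$
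Here $(p,\hat p)=(p^{(i)},\hat p^{(i)})$, and the second term is zero when $p=\hat p$. The resulting coupling $\pi[\hat{\mathbf p}]$ is continuous in $\hat{\mathbf p}$. Its distance from $\pi$ is at most $\|\mathbf p-\hat{\mathbf p}\|\triangleq\sum_i\|p^{(i)}-\hat p^{(i)}\|$.

Let $\omega$ be the modulus of continuity of entropy on $\mathcal P_{n^m}$. Adjusting optimal couplings in both directions shows that
$$|H^*(\mathbf p)-H^*(\hat{\mathbf p})|\le\omega(\|\mathbf p-\hat{\mathbf p}\|).$$

Triangulate $[0,1]^d$ so finely that $\mathbf p_u$ varies by at most $\eta$ on each simplex. Choose an optimal coupling $\pi^*_v$ at each vertex $v$. With barycentric coordinates $\lambda_v(u)$, put
$$\pi_u=\sum_v\lambda_v(u)\,\pi_v^*[\mathbf p_u].$$
This is a continuous family of couplings of $\mathbf p_u$. At each $u$, at most $d+1$ weights are positive, and each corresponding component has entropy at most $H^*(\mathbf p_u)+2\omega(\eta)$. Therefore $\mathrm{Ex}(\pi_u)\le\log(d+1)+2\omega(\eta)$. Letting $\eta\to0$ completes the proof. ∎
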